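\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{booktabs}
\usepackage{enumitem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bL}{\mathbf{L}}
\begin{document}

\title{A Short Proof of the Stationarity Bound for Meta-Learned Reward Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Stationarity Bound}
\institute{}
\maketitle

\begin{abstract}
Out-of-distribution (OOD) preference learning (PL) seeks one reward model (RM) that guides policy fine-tuning on many distributions. Jia (2024) trains such an RM by bilevel optimization and bounds the mean squared gradient of the outer objective over $K$ steps by $\mathcal{O}(1/K+1/\beta^2)+\tau$, where $\beta$ is the reward controlling factor and $\tau$ is a noise term. That proof follows both loops of the algorithm through eight lemmas. This work gives a half-page proof that follows neither loop. By comparing the optimal policies of two RMs, we show that the outer objective is $\mathcal{O}(1/\beta)$-Lipschitz. The bound therefore holds at every iterate, under fewer assumptions, and without the terms $1/K$ and $\tau$. An example shows that our Lipschitz constant is asymptotically tight up to a factor of two.
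\end{abstract}

\section{Introduction}
Language models are commonly aligned with human preferences by learning a reward model (RM) and then fine-tuning a policy against it \cite{christiano,ouyang}. For out-of-distribution (OOD) preference learning (PL), Jia \cite{jia} meta-learns a single RM across tasks. An inner loop fits a policy by reward-weighted likelihood \cite{peters}, and an outer loop adjusts the RM so that the fitted policy agrees with the preference data. The main theorem of \cite{jia} bounds the mean squared gradient of the outer objective along this procedure.

However, the proof of that theorem, the only one we know of, is long. Following the usual analysis of bilevel algorithms \cite{ghadimi,ji}, it establishes smoothness of the outer objective, tracks the inner iterates and their Jacobians, bounds the error of the estimated gradient, and sums a descent inequality. Recent work sharpens such recursions for single-loop methods \cite{zhou}, but still analyzes the trajectory.

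We look at the objective instead. The RM affects the outer loss only through the weights $\exp(r_\phi/\beta)$ of the inner problem, so the optimal policy should move at speed $\mathcal{O}(1/\beta)$ as the RM changes. The generic sensitivity bound of Ghadimi and Wang \cite[Lemma 2.2(b)]{ghadimi} gives this with an extra factor, the ratio of the largest weight to the smallest, which is exponential in $1/\beta$. We avoid that factor by letting the total weight cancel.

The ingredients are not new. Comparing two minimizers through quadratic growth is classical in perturbation analysis \cite[Sect.~4.4]{bonnans} and in algorithmic stability \cite{bousquet,shalev}. The inner problem is a case of bilevel data reweighting, studied for strongly convex losses by Ivanova and Ablin \cite{ivanova}. Closest to us, the two constants $2M$ and $MT/(\beta\mu)$ used below already occur as intermediate estimates in \cite[Lemmas 3 and 4]{jia}, the second by implicit differentiation. Our observation is that their product proves the whole theorem, and we derive both from scratch. The contributions are the following.
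\begin{itemize}[leftmargin=1em]
\item {\bf A short proof of a stronger statement.} We prove the theorem of \cite{jia} with no auxiliary lemma and no derivative of the inner problem. The terms $1/K$ and $\tau$ disappear, as do the conditions on the hyperparameters.
\item {\bf Explicit constants.} A variant of the argument also recovers the explicit inequality in the appendix of \cite{jia}, given the lower bound on the weights that is used there.
\item {\bf Tightness.} A two-response example attains our Lipschitz constant up to a factor arbitrarily close to two.
\end{itemize}

\section{Preliminaries}
\noindent\textbf{Notations.}
Let $z=(x,y)$ be a prompt--response pair. The policy $\pi_\theta$ has parameter $\theta$ in a convex set $\Theta\subseteq\mathbb{R}^d$, and the RM $r_\phi$ has parameter $\phi\in\mathbb{R}^p$. For a reward controlling factor $\beta>0$, put
\begin{align*}
f_z(\theta)=-\log\pi_\theta(y|x),\qquad w_\phi(z)=\exp\left(r_\phi(z)/\beta\right).
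\end{align*}
A task $S\sim\mathcal{D}_{\mathcal{T}}$ has a fine-tuning distribution $\mathcal{D}^S_{xy}$ and a distribution $\mathcal{D}^S_{\rm PL}$ of triples $\nu=(x,y,y')$ in which $y$ is preferred to $y'$.

\noindent\textbf{Inner objective.}
The optimal policy for task $S$ is
\begin{align}
\theta^S_*(\phi)=\mathop{\arg\min}_{\theta\in\Theta}F^S_\phi(\theta),\qquad
F^S_\phi(\theta)=\E_{z\sim\mathcal{D}^S_{xy}}\left[w_\phi(z)f_z(\theta)\right].
\end{align}

\noindent\textbf{Outer objective.}
The RM is scored by the Bradley--Terry loss of these policies:
\begin{align}
\bL(\phi)&=\E_{S\sim\mathcal{D}_{\mathcal{T}}}\E_{\nu\sim\mathcal{D}^S_{\rm PL}}\left[\ell_{\rm PL}\left(\theta^S_*(\phi),\nu\right)\right],\label{eq:outer}\\
\ell_{\rm PL}(\theta,\nu)&=\log\left(1+\exp\left(f_{(x,y)}(\theta)-f_{(x,y')}(\theta)\right)\right).\label{eq:pl}
\end{align}

\noindent\textbf{Problem Setting.}
The meta-training algorithm of \cite{jia} produces random iterates $\phi_0,\phi_1,\ldots$. At step $k$ it samples a task and takes $D$ stochastic gradient steps of size $\alpha$ on $F^S_{\phi_k}$, starting from $\theta_0$. It then differentiates a sampled preference loss through these steps and updates $\phi_k$ with step size $\eta$. The goal is to bound the average of $\E\Vert\nabla\bL(\phi_k)\Vert^2$. This presupposes that the inner minimizers exist and that $\bL$ is differentiable at the iterates, and we adopt the same convention.

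\section{Stationarity via Stability of the Optimal Policy}
We recall the assumptions and the theorem of \cite{jia} in \S\ref{sec:known} and give the stronger statement in \S\ref{sec:main}. We then compare explicit constants in \S\ref{sec:constants} and show tightness in \S\ref{sec:tight}. Tab.~\ref{tab:compare} contrasts the two proofs.

\begin{table}[h]
\centering
\caption{What the two proofs use and what they give.}\label{tab:compare}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
 & Jia \cite{jia} & Theorem \ref{thm:main}\\
\midrule
auxiliary lemmas & eight & none\\
smoothness constants & $L,\rho,P$ & none\\
variance bounds & four & none\\
conditions on $D,\beta$ & (i) and (ii) & none\\
bound & $\mathcal{O}(1/K+1/\beta^2)+\tau$ & $4M^4T^2/(\mu^2\beta^2)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Assumptions and the Known Bound}\label{sec:known}
The assumptions are numbered as in \cite{jia}.

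\begin{assumption}\label{asp:1}
Every $f_z$ is $\mu$-strongly convex on $\Theta$, with $\mu>0$.
\end{assumption}

\begin{assumption}\label{asp:2}
For every $z$, the maps (1) $f_z$, (2) $\nabla f_z$, (3) $\nabla^2f_z$, (4) $\phi\mapsto r_\phi(z)$ and (5) $\phi\mapsto\nabla_\phi r_\phi(z)$ are Lipschitz, with respective constants $M$, $L$, $\rho$, $T$ and $P$.
\end{assumption}

\begin{assumption}\label{asp:3}
There are $b,B,C>0$ with $b\leq\exp r_\phi(z)\leq B$ and $|f_z(\theta)|\leq C$ for all $\phi,\theta,z$.
\end{assumption}

\begin{assumption}\label{asp:4}
The sampled inner gradient $w_\phi(z)\nabla f_z(\theta)$, its derivative in $\phi$, its derivative in $\theta$, and the sampled outer gradient have variances at most $\sigma^2$, $\sigma_1^2$, $\sigma_2^2$ and $\sigma_3^2$, respectively.\footnote{The first bound is printed as $\sigma$ in \cite{jia} and used as $\sigma^2$ in its appendix. We follow the appendix here, and also in placing the parentheses of condition (ii).}
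\end{assumption}

No function is both strongly convex and Lipschitz on all of $\mathbb{R}^d$. This is why we name the domain $\Theta$, which \cite{jia} leaves implicit. We allow any convex $\Theta$, and \S\ref{sec:tight} shows that our hypotheses can be met.

Theorem 1 of \cite{jia} supposes Assumptions \ref{asp:1}--\ref{asp:4} and, for some $\kappa\in(0,1]$,
\begin{align*}
\text{(i)}\quad&D\geq-\frac{\log\left(4M^2/(2L+M^2)^2+\Vert\theta_0-\theta_*\Vert^2\right)}{\log\left(3(1-\alpha b\mu e^{-\beta})^2\right)},\\
\text{(ii)}\quad&\beta\leq\min\left\{\log\frac{4\alpha B^2(L^4+M^2\rho^2)}{b\mu(2L+M^2)^2},\ \log\frac{\alpha b\mu}{1-\sqrt{(1-\kappa)/3}}\right\}.
\end{align*}
Its conclusion, with $\tau=3\sigma_3^3+144M^2\alpha^2\sigma_1^2/\kappa\geq0$, is
\begin{align}\label{eq:jia}
\frac1K\sum_{k=0}^{K-1}\E\Vert\nabla\bL(\phi_k)\Vert^2\leq\mathcal{O}\left(\frac1K+\frac1{\beta^2}\right)+\tau.
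\end{align}

\subsection{Stationarity Analysis}\label{sec:main}
Our main result needs only part of these hypotheses. Assumption \ref{asp:3} serves only to make the expectations finite.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{asp:1}, \ref{asp:2}(1), \ref{asp:2}(4) and \ref{asp:3} hold. For every $\beta>0$ and all $\phi,\phi'$,
\begin{align}\label{eq:lip}
|\bL(\phi)-\bL(\phi')|\leq\frac{2M^2T}{\mu\beta}\Vert\phi-\phi'\Vert.
\end{align}
Consequently, for every $K\geq1$ and every choice of $D$, $\alpha$ and $\eta$,
\begin{align}\label{eq:main}
\frac1K\sum_{k=0}^{K-1}\E\Vert\nabla\bL(\phi_k)\Vert^2\leq\frac{4M^4T^2}{\mu^2}\cdot\frac1{\beta^2}.
\end{align}
In particular, Eq.~\eqref{eq:jia} holds, with an implied constant that depends only on $M$, $T$ and $\mu$.
\end{theorem}
\begin{proof}
We add the optimality inequalities of the inner problems for $\phi$ and $\phi'$ and cancel the total weight. Appendix \ref{apdx:main} contains the complete argument.
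\end{proof}

\begin{remark}
The proof gives Eq.~\eqref{eq:main} for any sequence $(\phi_k)$, including one that never moves. Hence Eq.~\eqref{eq:jia} does not by itself certify that meta-training makes progress, and its improvement with $\beta$ is explained by a flatter objective. Neither Eq.~\eqref{eq:jia} nor Eq.~\eqref{eq:main} asserts convergence to a stationary point, since neither right-hand side vanishes as $K\to\infty$.
\end{remark}

\subsection{Comparison of Explicit Constants}\label{sec:constants}
Theorem \ref{thm:main} completes the proof of Eq.~\eqref{eq:jia}. One may still ask whether the notation $\mathcal{O}(\cdot)$ hides an advantage of the longer analysis. That analysis ends in an explicit sum of nonnegative terms \cite[Appendix D.2]{jia}, one of which is
\begin{align}
Q=\frac{6\alpha^2\sigma^2M^2T^2(2L+M^2)^2}{\kappa\beta^2\mu^2}.
\end{align}
It treats the inner minimizers as stationary points, and it uses $be^{-\beta}$ as a lower bound on the weights \cite[Lemma 1]{jia}. On the same footing, the single term $Q$ already bounds the squared gradient.

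\begin{proposition}\label{pro:noise}
Let Assumptions \ref{asp:1}--\ref{asp:4} hold, let the inner minimizers be interior to $\Theta$, and let $w_\phi(z)\geq\omega>0$ for all $\phi,z$. Wherever $\bL$ is differentiable,
\begin{align}\label{eq:noise}
\Vert\nabla\bL(\phi)\Vert\leq\frac{2MT\sigma}{\mu\beta\omega}.
\end{align}
If one can take $\omega=be^{-\beta}$ and condition (ii) holds, then $\Vert\nabla\bL(\phi)\Vert^2\leq Q$.
\end{proposition}
\begin{proof}
At the inner minimizer the sampled gradient has mean zero, so its size is controlled by its variance. The details are in Appendix \ref{apdx:noise}.
\end{proof}

\begin{remark}
Assumption \ref{asp:3} gives $\omega=b^{1/\beta}$, so Eq.~\eqref{eq:noise} is always available with that value. The value $be^{-\beta}$ is valid when, for instance, $b\leq1\leq\beta$, but it does not follow from Assumption \ref{asp:3} in general. When it is not valid, the derivation of the explicit sum in \cite{jia} does not apply, and we make no claim about that sum. Theorem \ref{thm:main}, and with it Eq.~\eqref{eq:jia}, holds in either case.
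\end{remark}

\subsection{Tightness in $\beta$}\label{sec:tight}
Take one task, one prompt and two responses $y\in\{+1,-1\}$. Let $\mathcal{D}_{xy}$ be uniform, and let $+1$ always be preferred. For $\varepsilon>0$ and $\beta>1/\varepsilon$, set
\begin{align*}
\Theta=(-\varepsilon,\varepsilon),\qquad\pi_\theta(y)=\frac{e^{y\theta}}{2\cosh\theta},\qquad r_\phi(y)=y\sin\phi.
\end{align*}
Here $f_y'(\theta)=\tanh\theta-y$ and $f_y''(\theta)=1/\cosh^2\theta$. So Assumptions \ref{asp:1}--\ref{asp:3} hold with $M=1+\tanh\varepsilon$, $\mu=1/\cosh^2\varepsilon$ and $T=1$.

With $s=\sin(\phi)/\beta\in\Theta$, the derivative of the inner objective is $\cosh s\tanh\theta-\sinh s$. Thus $\theta_*(\phi)=s$ and $\bL(\phi)=\log(1+e^{-2\sin(\phi)/\beta})$, which gives
\begin{align*}
|\bL'(0)|=\frac1\beta,\qquad\text{while}\qquad\frac{2M^2T}{\mu\beta}=\frac{2e^{2\varepsilon}}{\beta}.
\end{align*}
The order $1/\beta$ in Eq.~\eqref{eq:lip} is therefore optimal. Letting $\varepsilon\to0$ shows that the constant cannot be lowered by more than a factor of two.

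\section{Conclusion}
The stationarity bound for meta-learned RMs follows from the stability of a strongly convex minimizer under exponential reweighting. This gives a short proof, removes the terms $1/K$ and $\tau$, and requires no tuning of the hyperparameters. It also shows that the bound is a property of the objective. A guarantee that reflects the benefit of meta-training would have to fall below the level in Eq.~\eqref{eq:main}.

\appendix
\section{Proof of the Main Theorem}\label{apdx:main}
\begin{proof}
Fix $\phi,\phi'$ and a task $S$. We drop the superscript $S$, let $\E$ average over $z\sim\mathcal{D}^S_{xy}$, and abbreviate
\begin{gather*}
w=w_\phi(z),\qquad w'=w_{\phi'}(z),\qquad\theta=\theta_*(\phi),\qquad\theta'=\theta_*(\phi'),\\
\delta=\Vert\phi-\phi'\Vert,\qquad\Delta=\Vert\theta-\theta'\Vert.
\end{gather*}

\noindent\textbf{Weights.}
The exponential is convex, so its integral between $u$ and $v$ is at most the area of the trapezoid: $|e^u-e^v|\leq\frac12|u-v|(e^u+e^v)$. By Assumption \ref{asp:2}(4),
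\begin{align}\label{eq:weights}
|w-w'|\leq\frac{T\delta}{2\beta}(w+w').
\end{align}

\noindent\textbf{Optimal policies.}
If $\theta$ minimizes a $\lambda$-strongly convex function $F$ on a convex set containing $\theta'$, then $F(\theta')-F(\theta)\geq\frac\lambda2\Delta^2$. Indeed, for $0<t<1$,
\begin{align*}
F(\theta)\leq F\left((1-t)\theta+t\theta'\right)\leq(1-t)F(\theta)+tF(\theta')-\tfrac\lambda2t(1-t)\Delta^2,
\end{align*}
and it suffices to subtract $F(\theta)$, divide by $t$ and let $t\to0$.

By Assumption \ref{asp:1}, $F_\phi$ and $F_{\phi'}$ are strongly convex with moduli $\mu\E[w]$ and $\mu\E[w']$. Applying the above fact to each and adding, we get
\begin{align*}
\frac\mu2\,\E[w+w']\,\Delta^2
&\leq F_\phi(\theta')-F_\phi(\theta)+F_{\phi'}(\theta)-F_{\phi'}(\theta')\\
&=\E\left[(w-w')\left(f_z(\theta')-f_z(\theta)\right)\right]\\
&\leq\frac{T\delta}{2\beta}\,\E[w+w']\,M\Delta,
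\end{align*}
where the last step uses Eq.~\eqref{eq:weights} and Assumption \ref{asp:2}(1). The positive factor $\E[w+w']$ cancels, and so $\Delta\leq MT\delta/(\mu\beta)$.

\noindent\textbf{Outer objective.}
The map $u\mapsto\log(1+e^u)$ is $1$-Lipschitz. By Eq.~\eqref{eq:pl} and Assumption \ref{asp:2}(1), every $\nu$ satisfies
\begin{align}\label{eq:pllip}
|\ell_{\rm PL}(\theta,\nu)-\ell_{\rm PL}(\theta',\nu)|\leq2M\Delta.
\end{align}
Inserting the bound on $\Delta$ and averaging over $\nu$ and $S$ gives Eq.~\eqref{eq:lip}. The norm of a gradient is at most the Lipschitz constant, so $\Vert\nabla\bL(\phi_k)\Vert^2\leq4M^4T^2/(\mu^2\beta^2)$ for every $k$ and every realization of $\phi_k$. This proves Eq.~\eqref{eq:main}. Since $1/K$ and $\tau$ are nonnegative, Eq.~\eqref{eq:jia} follows. \qed
\end{proof}

\section{Proof of Proposition \ref{pro:noise}}\label{apdx:noise}
\begin{proof}
We keep the notation of Appendix \ref{apdx:main}. Since $w$ and $\nabla f_z$ are bounded, $\nabla F_\phi=\E[w\nabla f_z]$, and likewise for $\phi'$. Interior minimizers are stationary, so $\nabla F_\phi(\theta)=\nabla F_{\phi'}(\theta')=0$. In particular $w\nabla f_z(\theta)$ has mean zero, and Assumption \ref{asp:4} with Jensen's inequality gives $\E\Vert w\nabla f_z(\theta)\Vert\leq\sigma$. Hence
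\begin{align*}
\mu\omega\Delta
&\overset{(a)}{\leq}\Vert\nabla F_{\phi'}(\theta)-\nabla F_{\phi'}(\theta')\Vert
=\Vert\nabla F_{\phi'}(\theta)-\nabla F_\phi(\theta)\Vert\\
&=\left\Vert\E\left[(w'/w-1)\,w\nabla f_z(\theta)\right]\right\Vert
\overset{(b)}{\leq}\left(e^{T\delta/\beta}-1\right)\sigma,
\end{align*}
where $(a)$ holds because $F_{\phi'}$ is $\mu\omega$-strongly convex, and $(b)$ because $|\log(w'/w)|\leq T\delta/\beta$. Averaging Eq.~\eqref{eq:pllip} over $\nu$ and $S$ now gives
\begin{align*}
|\bL(\phi)-\bL(\phi')|\leq\frac{2M\sigma}{\mu\omega}\left(e^{T\delta/\beta}-1\right).
\end{align*}
Dividing by $\delta$ and letting $\phi'\to\phi$ proves Eq.~\eqref{eq:noise}.

For $\omega=be^{-\beta}$, the second entry of the minimum in condition (ii) yields
\begin{align*}
\alpha\mu\omega\geq1-\sqrt{(1-\kappa)/3}\geq1-1/\sqrt3>1/\sqrt6.
\end{align*}
Also $L\geq\mu$, since $f_z$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. Thus $(2L+M^2)^2\geq4\mu^2\geq4\kappa\mu^2$, and
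\begin{align*}
\Vert\nabla\bL(\phi)\Vert^2\leq\frac{4M^2T^2\sigma^2}{\beta^2\mu^2\omega^2}\leq\frac{24\alpha^2\sigma^2M^2T^2}{\beta^2}\leq Q,
\end{align*}
as claimed. \qed
\end{proof}

\end{document}
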